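# Sampled, Finite-Memory and Robust Control of Probabilistic Timed Automata with Sure and Threshold Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strategy of a probabilistic timed automaton with strict guards may meet its objectives only by choosing delays with unbounded precision. We determine when this can be avoided. We consider automata with diagonal-free constraints in which the strategy chooses all delays and edges, and conjunctions of sure and probability-threshold objectives on properties given by Büchi automata. We prove that it is EXPTIME-complete to decide whether the objectives can be met (a) with delays that are multiples of $1/N$, for some $N$; (b) by a randomized finite-memory controller that observes only locations and resets; and (c) when an adversary perturbs every delay by up to $\delta$, for some $\delta>0$. Thresholds may be strict or non-strict, and divergence of time may be required surely or almost surely. Triply exponential values of $N$ and $1/\delta$ always suffice. They can be necessary already with four clocks and one reachability threshold.

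**Keywords:** Probabilistic model checking · Timed automata · Multiple objectives · Sampling · Robustness

## 1 Introduction

Real-time controllers are usually designed on dense-time models, but they run on hardware with a digital clock, finite memory and imperfect timing. For systems that also involve randomness, a standard model is the *probabilistic timed automaton* (PTA) [20], a timed automaton [4] whose edges have random outcomes. A *strategy* of a PTA chooses delays and edges.

Sproston [25] recently showed how to decide whether a strategy can satisfy certain combinations of *sure* objectives, which must hold on all paths, and *threshold* objectives, which bound probabilities. His upper bounds range from EXPTIME to 2EXPTIME. He also observed that a witness may need infinite memory for two different reasons: to choose its edges, and to choose its delays.

**Example 1** (after [25, Example 1]). A location has invariant $x\le 1$. An edge with guard $y>0$ reaches the goal with probability $1/2$, and otherwise resets $y$ and returns. Another edge gives up. The delays $1/2,1/4,1/8,\dots$ reach the goal with probability 1. If delays are multiples of $1/N$, there is time for only $N$ trials, and the best probability is $1-2^{-N}$.

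On the region graph, the winning strategy of Example 1 is memoryless. A positive answer there therefore does not show that the objectives can be implemented. The digital clocks method [19] does give integer delays, but it requires all constraints to be non-strict.

In this paper we decide whether an implementable strategy exists, in three senses: the strategy is *sampled* at some rate, it is a *finite-memory controller*, or it is *robust* to some positive perturbation of its delays. The rate, the memory and the tolerance are not given in the input. We use the diagonal-free PTAs of [25], and allow any conjunction of sure and threshold objectives on properties given by Büchi automata. We show that:

1. all three problems are EXPTIME-complete, and the corresponding suprema of probabilities are rational and computable in exponential time (Theorem 1);
2. the sampling rate and the inverse of the tolerance are triply exponential in the worst case, with upper and lower bounds of this form (Theorem 2).

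Thus a suitable rate can be known to exist two exponentials before the model sampled at that rate could be built. To our knowledge, none of the three problems was known to be decidable for PTAs.

In [25], divergence of time is treated as one more objective. Finite precision needs a stronger kind of constraint: an $\omega$-regular condition must hold on all paths of *some finite quotient* of the strategy. We call such a quotient an *envelope*. The strategy itself may still need infinite memory to choose edges. We reduce all three problems to multi-objective problems with an envelope constraint on a finite Markov decision process (MDP). We solve these by alternating between a two-player game and a linear program.

For non-probabilistic timed automata, it is decidable whether some sampling rate admits an accepting run [18], or preserves the untimed language [1]. Control at an unknown rate is undecidable in the different semantics of [9], where a discrete step occurs at every sampling instant. Robust control was studied for a known perturbation in [10]. For an unknown perturbation and qualitative Büchi objectives, it was solved for automata in [23] and for games and random perturbations in [21].

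Our treatment of precision adapts ideas from order constraints over the integers [12,13,15]. In particular, our threads are the one-way chains of [15], and the midpoint rule of Lemma 3 comes from that paper. We give direct proofs with the explicit bounds that we need.

For MDPs, we use the flows of [14], growing deadlines as in [7], and a game encoding of almost-sure recurrence similar to those of [3,5]. Sure objectives under finite memory are studied in [11,26]. The closest algorithm is that of [6], which alternates between pruning and passing to faces of a Pareto frontier. It handles sink reachability, has no envelope constraint, and takes time exponential in the MDP. We avoid computing frontiers by a form of facial reduction [8].

## 2 Preliminaries

**Markov decision processes.** An MDP $\mathcal M=(S,\bar s,\mathit{Act},\Delta)$ has states $S$, an initial state $\bar s$ and actions $\mathit{Act}$. Each action belongs to one state, and the set $\mathit{Act}(s)$ of actions of $s$ may be empty. The distribution $\Delta(a)$ on $S$ is rational and has finite support. The states in its support are the *successors* of $a$. A *path* $s_0a_0s_1a_1\cdots$ has $a_j\in\mathit{Act}(s_j)$ and $\Delta(a_j)(s_{j+1})>0$.

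A *strategy* has a set of memory states, an initial memory state and a rule. Given the memory state and the path so far, the rule draws an action and a new memory state from a finitely supported distribution. A *history* is a finite path, annotated with memory states, that has positive probability. After every history the rule must be defined and must choose actions of the current state.

A *run* is an infinite sequence whose prefixes are histories. Erasing the memory from the runs of $\sigma$ gives the *paths of $\sigma$*, with their usual probability measure. Conditioning on the visible path removes the memory without changing the measure or, by König's lemma, the set of paths. So these are the strategies of [25], except that we allow irrational probabilities. A strategy of a finite MDP is *finite-memory* if its memory is finite and its rule reads only the last state of the path.

**Envelopes.** Let $\sigma$ be a strategy of a finite MDP. Let $f$ map its histories onto a finite set of *nodes*, so that $f(h)$ determines the last state of $h$. The *graph of $f$* has an edge $f(h)\xrightarrow{a}f(h')$ whenever $h'$ extends $h$ by one step with action $a$. Paths of this graph project to paths of the MDP.

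For a set $W$ of infinite paths, $f$ is a *$W$-envelope* of $\sigma$ if every infinite path of the graph from the node of the initial history projects into $W$. In that case all paths of $\sigma$ are in $W$.

**Standard results.** We use the following facts.

- **(F1)** [2] In a finite MDP, under any strategy, the states and actions that recur almost surely form an *end component*: a strongly connected sub-MDP containing all successors of its actions.
- **(F2)** [22] A nondeterministic Büchi automaton with $n$ states has an equivalent deterministic parity automaton with $2^{O(n\log n)}$ states and $O(n)$ priorities. It is computable in time polynomial in this bound and the alphabet.
- **(F3)** [16] Let each vertex of a two-player game graph of size $n$ carry a subset of $g$ colours. Let the winner depend only on the set of colours seen infinitely often. This condition is recognized by a deterministic parity automaton with $2^{O(g\log g)}$ states and $O(g)$ priorities. The game can be solved in time $(n2^g)^{\mathrm{poly}(g)}$, and the winner has a deterministic strategy with $2^{O(g\log g)}$ memory states.
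- **(F4)** [24] Linear programs, and systems of strict and non-strict rational linear inequalities, can be solved in polynomial time with rational solutions.

## 3 Probabilistic Timed Automata

A PTA $\mathcal P=(L,\bar l,\mathcal X,\mathit{inv},\mathit{prob})$ has finitely many locations $L$, an initial location $\bar l$, a set $\mathcal X$ of $k$ clocks, invariants $\mathit{inv}(l)$, and a finite set $\mathit{prob}$ of edges. An edge $p=(l,g,\wp)$ has a source $l$, a guard $g$ and a rational distribution $\wp$ on $2^{\mathcal X}\times L$.

Guards and invariants are conjunctions of constraints $x\sim c'$ with ${\sim}\in\{<,\le,=,\ge,>\}$ and $c'\in\mathbb N$. We write $c$ for the largest constant. Numbers are encoded in binary.

The states of $\mathcal P$ are the pairs $(l,v)$ with $v\in\mathbb R_{\ge0}^{\mathcal X}$ and $v\models\mathit{inv}(l)$. The initial state is $(\bar l,\mathbf 0)$. For $d\ge0$ and $p=(l,g,\wp)$, the action $(d,p)$ leads from $(l,v)$ to $(l',(v+d)[X:=0])$, where $(X,l')$ is drawn from $\wp$. It is available if $v+d\models g\wedge\mathit{inv}(l)$ and all these pairs are states.

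The *observation* of $(l,v)$ is $(l,\{x: v(x)=0\})$. A state, an action and the next observation determine the next state.

**Formulae.** The *trace* of a path with locations $l_j$ and delays $d_j$ is the sequence of pairs $(l_j,\operatorname{sgn}d_j)$. An *event* $E$ is a set of traces given by a nondeterministic Büchi automaton. Reachability and parity properties of locations have such automata of polynomial size.

A strategy satisfies $\mathsf S(E)$ if all its paths have traces in $E$. It satisfies $\mathbb P_{\bowtie\lambda}(E)$, where ${\bowtie}\in\{<,\le,\ge,>\}$ and $\lambda\in\mathbb Q$, if the probability of $E$ is $\bowtie\lambda$. A *multi-objective formula* $\varphi$ is a conjunction of such objectives.

**Implementable strategies.**

- A strategy is *$N$-sampled* if all its delays are multiples of $1/N$.
- A *controller* is a strategy with finitely many memory states whose rule reads only the memory and the current observation. Its delays may be arbitrary non-negative reals.
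- A *$\delta$-perturber* maps the path so far and a proposed action $(d,p)$ to some $u\in[-\delta,\delta]$. The action $(d+u,p)$ is then executed and recorded in the path. A strategy satisfies $\varphi$ *$\delta$-robustly* if, for every $\delta$-perturber, the combined process is a strategy that satisfies $\varphi$. In particular, every perturbed action must be available.

For sampled strategies and controllers, time diverges exactly when infinitely many delays are positive. This is an event, so sure and almost-sure divergence can be conjuncts of $\varphi$. The robust strategies that we construct are always surely divergent.

**Example 2** (after [25, Example 3]). A location with invariant $x\le1$ has a loop that resets $x$ with probability $1/2$, and a detour that always resets $x$. We require sure divergence and, almost surely, finitely many detours. A 1-sampled strategy achieves this by trying the loop up to $j$ times at time $j$. No controller does, since a bottom component of its Markov chain without detours contains a path that never resets $x$.

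Our main results are as follows.

**Theorem 1.** *Given a PTA and a multi-objective formula $\varphi$, each of these problems is EXPTIME-complete:*

- *(a) Is $\varphi$ satisfied by an $N$-sampled strategy for some $N$?*
- *(b) Is $\varphi$ satisfied by a controller?*
- *(c) Does some strategy satisfy $\varphi$ $\delta$-robustly for some $\delta>0$?*

*Hardness holds for two clocks and $\varphi=\mathbb P_{\ge1}(\Diamond\,\mathit{goal})$. For a positive instance and an event $E$, the supremum of the $\lambda$ for which $\varphi\wedge\mathbb P_{\ge\lambda}(E)$ is also positive is rational and computable in exponential time.*

**Theorem 2.** *There is a bound $N_0=2^{2^{2^{\mathrm{poly}(|\mathcal P|+|\varphi|)}}}$ with the following properties.*

- *A positive instance of (a) has an $N$-sampled witness for every $N\ge N_0$.*
- *A positive instance of (b) has an $N$-sampled controller with rational probabilities for every $N\ge N_0$.*
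- *A positive instance of (c) has a surely divergent witness for $\delta=1/(3N_0)$.*

*Conversely, for each $n\ge1$ there is a four-clock PTA of size $O(n)$ for which $\mathbb P_{\ge1/2}(\Diamond\,\mathit{goal})$ is a positive instance of all three problems, but only if $N$ and $1/\delta$ are at least $2^{2^{2^n-2}-2}$.*

Proofs of the lemmas and of Proposition 1 are in the appendix.

## 4 From Timing Precision to Envelopes

**Phase MDP.** We use a variant of the region graph that records the fractional parts of reset times, which do not change as time passes. Let $R=\mathcal X\cup\{\mathsf{now}\}$ be the set of *registers*, and let $R^+=R\cup\{\mathsf{new}\}$.

Fix a starting time $\theta\in[0,1)$. Suppose that a path is in state $(l,v)$ at time $t$ and takes action $(d,p)$. Put $t_x=t-v(x)$, $t_{\mathsf{now}}=t$ and $t_{\mathsf{new}}=t+d$. The *phase* $\mathrm{ph}(r)$ of $r\in R^+$ is the fractional part of $t_r$. Let $\preceq^+$ order $R^+$ by phase, and let $\preceq$ be its restriction to $R$. Let
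$$\kappa(x)=\min(c+1,\lfloor t\rfloor-\lfloor t_x\rfloor),\qquad i=\min(c+1,\lfloor t+d\rfloor-\lfloor t\rfloor).$$
The *abstraction* of the state is $(l,\kappa,\preceq)$, and that of the action is $(i,\preceq^+,p)$.

Phases differ by less than 1. So, for $c'\in\{0,\dots,c\}$:

- the sign of $v(x)+d-c'$ is that of $\kappa(x)+i-c'$ if this is non-zero, and otherwise that of $\mathrm{ph}(\mathsf{new})-\mathrm{ph}(x)$;
- the sign of $d$ is that of $i$ if $i\ne0$, and otherwise that of $\mathrm{ph}(\mathsf{new})-\mathrm{ph}(\mathsf{now})$.

The *phase MDP* $\mathfrak F$ has states $(l,\kappa,\preceq)$, where $\kappa:\mathcal X\to\{0,\dots,c+1\}$ and $\preceq$ is a total preorder on $R$. Initially $l=\bar l$, $\kappa=0$ and all registers are equivalent. The actions of a state are the triples $(i,\preceq^+,p)$, with $0\le i\le c+1$ and $\preceq^+$ a total preorder on $R^+$ extending $\preceq$, for which the sign rules give a non-negative delay and an available action.

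For an outcome $(X,l')$ of $p$, let $Z$ consist of $X$ and the clocks that are 0 after the delay. Define the *origin* of a register by $\mathrm{org}(r)=\mathsf{new}$ for $r\in Z\cup\{\mathsf{now}\}$, and $\mathrm{org}(r)=r$ otherwise. The outcome contributes its probability to the successor $(l',\kappa',\preceq')$, where

- $\kappa'(x)=0$ for $x\in Z$, and $\kappa'(x)=\min(c+1,\kappa(x)+i)$ otherwise;
- $r\preceq' r'$ if and only if $\mathrm{org}(r)\preceq^+\mathrm{org}(r')$.

The *observation* of this successor is $(l',Z)$. The successor determines $Z$, and hence $\mathrm{org}$, because $Z$ consists of the clocks with $\kappa'(x)=0$ that are equivalent to $\mathsf{now}$. The sign rules assign a trace to each path of $\mathfrak F$. The size of $\mathfrak F$ is exponential in that of $\mathcal P$.

**Lemma 1.** *Abstraction maps paths of $\mathcal P$ to paths of $\mathfrak F$ with the same trace. It maps the successors of an action bijectively to those of its abstraction, preserving probabilities and observations.*

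*Conversely, let $(i,\preceq^+,p)$ be an action of the current abstract state. Let $\phi\in[0,1)$ compare with the current phases as $\mathsf{new}$ does in $\preceq^+$. Then $(i+\phi-\mathrm{ph}(\mathsf{now}),p)$ is available and has this abstraction.*

Every strategy of $\mathcal P$ therefore induces a strategy of $\mathfrak F$ that satisfies the same formulae, by keeping the concrete path in memory.

**Threads.** Consider a path of $\mathfrak F$ whose step $j$ has preorder $\preceq_j^+$ and origin map $\mathrm{org}_j$. An *ascending thread* is a finite or infinite sequence of registers $r_a,r_{a+1},\dots$, attached to consecutive states, such that
$$r_j\preceq^+_j\mathrm{org}_j(r_{j+1})\quad\text{at each of its steps } j.$$
A step is *strict* if this comparison is strict. *Descending* threads use the reverse comparison.

Let $\mathsf{Tame}$ be the set of infinite paths with no ascending or descending thread that has infinitely many strict steps. Its complement is recognized by a Büchi automaton with $O(k+1)$ states, which reads transitions and guesses a thread.

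A *realization* of a finite path in a linear order assigns to each step $j$ a map $\rho_j$ from $R^+$ to that order. The map $\rho_j$ must induce $\preceq_j^+$, and $\rho_{j+1}(r)=\rho_j(\mathrm{org}_j(r))$ must hold for $r\in R$. By density, every finite path has a realization in $\mathbb Q$. Tameness of individual paths does not bound the number of values needed, but an envelope does.

**Lemma 2.** *If a strategy of $\mathfrak F$ has a $\mathsf{Tame}$-envelope with $n$ nodes, then each of its finite paths has a realization in $\{1,\dots,B\}$, where $B=(n(k+1)+2)^{k+2}$.*

These realizations depend on the whole path, whereas a strategy must choose each delay before it knows the later outcomes. This costs one exponential.

**Lemma 3.** *Let $\tau$ be a strategy of $\mathfrak F$ whose finite paths all have realizations in $\{1,\dots,B\}$, and let $N\ge2^B$. For $\theta=\lfloor N/2\rfloor/N$, some $N$-sampled strategy has an abstraction with the same paths and measure as $\tau$. If $\tau$ is finite-memory, this strategy is a controller using the same probabilities.*

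**Characterization of implementability.** An action of $\mathfrak F$ is *generic* if $\mathsf{new}$ is equivalent to no register. Let $\mathfrak F^\circ$ be the restriction of $\mathfrak F$ to generic actions. Let $\mathsf{Sure}$ be the set of paths whose traces lie in $E$ for every conjunct $\mathsf S(E)$ of $\varphi$.

**Proposition 1.**

1. *If a sampled strategy satisfies $\varphi$, then so does a strategy of $\mathfrak F$ with a $\mathsf{Tame}$-envelope. If a controller satisfies $\varphi$, then so does a strategy of $\mathfrak F$ with a $(\mathsf{Tame}\cap\mathsf{Sure})$-envelope. If $\varphi$ is satisfied robustly, then it is satisfied by a strategy of $\mathfrak F^\circ$ with a $\mathsf{Tame}$-envelope.*
2. *Let a strategy $\tau$ of $\mathfrak F$ satisfy $\varphi$ and have a $\mathsf{Tame}$-envelope with $n$ nodes. Let $N\ge2^B$, with $B$ as in Lemma 2. Then an $N$-sampled strategy satisfies $\varphi$, and it is a controller if $\tau$ is finite-memory. If $\tau$ uses only generic actions, then $\varphi$ is satisfied $1/(3N)$-robustly with sure divergence.*

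Robust satisfaction is defined by a stochastic game against the perturber. Proposition 1 removes this second player.

## 5 Multiple Objectives under an Envelope Constraint

In this section $\mathcal M$ is a finite MDP in which each state carries a subset of a set $\Gamma$ of colours. The *profile* of a path is the set of colours seen infinitely often. The *law* of a strategy is the distribution of the profile, a vector in $\mathbb R^{2^\Gamma}$.

Some colours are natural numbers, called *priorities*, and each state has exactly one priority. We write $\mathrm{top}(D)$ for the largest priority in $D\subseteq\Gamma$. Let $V$ be the set of paths whose profile $D$ has $\mathrm{top}(D)$ even. We are also given:

- a set $W\supseteq V$ of paths, specified by a set of profiles;
- a set $Q$ of laws, specified by strict and non-strict rational linear inequalities.

A strategy is *admissible* if all its paths are in $V$ and it has a $W$-envelope. Let $\|\mathcal M\|$ be the size of the whole input plus $2^{|\Gamma|}$.

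**Theorem 3.** *In time $\|\mathcal M\|^{\mathrm{poly}(|\Gamma|)}$ one can decide whether some admissible strategy has its law in $Q$. If so, there is one with an envelope of $2^{\mathrm{poly}(\|\mathcal M\|)}$ nodes. When $V=W$, it can also be taken finite-memory with rational probabilities. The supremum of the probability of a set of profiles over all admissible strategies with law in $Q$ is rational and computable in the same time.*

**Flows.** An *exit* is a pair $(s,D)$ such that $D$ contains the colours of $s$, and the priority of $s$ is even and equal to $\mathrm{top}(D)$. For a strategy $\sigma$, let $\mathrm{Used}(\sigma)$ be the set of actions in its histories. Let $\mathrm{Ex}(\sigma)$ be the set of exits $(s,D)$ for which, with positive probability, $s$ recurs and the profile is $D$.

Let $A$ be a set of actions and $J$ a set of exits. We say that $\sigma$ *conforms* to $(A,J)$ if $\mathrm{Used}(\sigma)\subseteq A$ and, almost surely, some recurring state forms an exit in $J$ with the profile.

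An *$(A,J)$-flow* is a non-negative vector $z=((y_a)_{a\in A},(e_{s,D})_{(s,D)\in J})$ such that, for every state $s$,
$$\sum_{a\in A\cap \mathit{Act}(s)}y_a+\sum_D e_{s,D}=[s=\bar s]+\sum_{a\in A}y_a\Delta(a)(s).\tag{1}$$
Its law is given by $\mathrm{law}(z)_D=\sum_s e_{s,D}$. Summing (1) over $s$ shows that this is a probability vector.

**Lemma 4.** *If $\sigma$ conforms to $(A,J)$, then some $(A,J)$-flow has the law of $\sigma$ and is positive on $\mathrm{Used}(\sigma)$ and on $J\cap\mathrm{Ex}(\sigma)$.*

**The attempt game.** Flows take no account of sure objectives or envelopes. These are handled by a game $G(A,J)$ between Eve and Adam. A position consists of a state and a *mode*, which is either $*$ or a set $D\subseteq\Gamma$. In mode $D$, Eve attempts to realize the profile $D$. A round from state $s$ has three parts.

1. If the mode is $*$, Eve may change it to any $D$ with $(s,D)\in J$.
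2. Eve chooses $a\in A\cap\mathit{Act}(s)$ and *suggests* a successor. In mode $D$, all successors of $a$ must have their colours in $D$.
3. Adam chooses a successor. He *deviates* if it is not the suggested one. In mode $D$ he may also *abort*, which sets the mode to $*$.

Eve loses if she cannot move. She wins an infinite play if all of the following hold.

- **(G1)** Its path is in $W$.
- **(G2)** If infinitely many rounds start in mode $*$, its path is in $V$.
- **(G3)** If Adam deviates and aborts only finitely often, then the mode is eventually a fixed $D$, the profile is $D$, and some state $s$ with $(s,D)\in J$ recurs.

This is a game as in (F3) with $O(|\Gamma|)$ colours. We add marks for rounds starting in mode $*$, deviations, aborts, and positions in $J$. In mode $D$ we also display a separate copy of each colour of $D$.

An attempt that lasts forever need not satisfy $V$ when Adam keeps deviating. This is what permits a finite envelope for an infinite-memory strategy. The strategy will restore $V$ by aborting attempts that make too little progress.

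**Lemma 5.** *Let $\sigma$ be admissible, with $\mathrm{Used}(\sigma)\subseteq A$ and $\mathrm{Ex}(\sigma)\subseteq J$. Then Eve wins $G(A,J)$ from $(s,*)$ for each state $s$ visited by $\sigma$, and from each position in $\mathrm{Ex}(\sigma)$.*

**Lemma 6.** *Suppose that Eve wins $G(A,J)$ from a position with state $s$, and let $0<\varepsilon\le1/2$. Then some admissible strategy from $s$ conforms to $(A,J)$ and has an envelope with $\|\mathcal M\|^{O(1)}2^{O(|\Gamma|\log|\Gamma|)}$ nodes. If the position has mode $D$, the profile is $D$ with probability at least $1-\varepsilon$. If $V=W$, the strategy can be taken deterministic and finite-memory.*

Lemma 6 only approximates a profile. Non-strict thresholds require an exact law, which we obtain by surrounding it with approximations and mixing them.

**Lemma 7.** *Suppose that Eve wins $G(A,J)$ from every position in $J$, and from $(s,*)$ for every successor $s$ of an action in $A$. Let $z^*$ be a rational $(A,J)$-flow with all coordinates positive. Then some admissible strategy has law exactly $\mathrm{law}(z^*)$ and an envelope with $2^{\mathrm{poly}(\|\mathcal M\|+\mathrm{size}(z^*))}$ nodes. If $V=W$, it can be taken finite-memory with rational probabilities.*

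**Proof of Theorem 3.** Start with all actions in $A$ and all exits in $J$. Repeat the following steps until a complete pass changes nothing, and then accept.

1. Solve $G(A,J)$. Delete every action with a successor $s$ such that Eve loses from $(s,*)$. Delete every exit from which she loses.
2. If no $(A,J)$-flow has its law in $Q$, reject. Otherwise delete every action and exit whose coordinate is zero in all such flows.

There are polynomially many passes in $\|\mathcal M\|$, so (F3) and (F4) give the running time.

Let $\sigma$ be admissible with law in $Q$. We claim that $\mathrm{Used}(\sigma)\subseteq A$ and $\mathrm{Ex}(\sigma)\subseteq J$ throughout. Step 1 preserves this by Lemma 5. Every path of $\sigma$ is in $V$, so a recurring state of largest priority forms an exit with the profile. Almost surely this exit is in $\mathrm{Ex}(\sigma)$. Hence $\sigma$ conforms to $(A,J)$. By Lemma 4, step 2 does not reject and preserves the claim.

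Conversely, suppose that the algorithm accepts. For each coordinate, (F4) gives a flow of polynomial size that has its law in $Q$ and is positive in that coordinate. Their average $z^*$ is positive everywhere, and its law is in the convex set $Q$. Lemma 7 supplies the strategy.

Finally, for the resulting $(A,J)$, each admissible law in $Q$ is the law of a flow. Among flows with law in $Q$, the positive rational ones are dense, as we see by mixing with $z^*$. Lemma 7 realizes all of these. So the supremum is the optimum of a linear program. ∎

## 6 Complexity and Precision for PTAs

**Upper bounds.** Take $\mathfrak F$ for problems (a) and (b), and $\mathfrak F^\circ$ for problem (c). By (F2), form its product with deterministic parity automata for $\mathsf{Tame}$ and for each event. The condition $V=\mathsf{Tame}\cap\mathsf{Sure}$ then depends on polynomially many colours. By (F3), one more product turns it into a parity condition. We use the priorities of this last automaton as priorities, and keep those of the other automata as further colours.

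Set $W=\mathsf{Tame}$ for (a) and (c), and $W=V$ for (b). We include the profiles of $V$ among those of $W$, which changes nothing on paths from the initial state. The threshold objectives define $Q$.

The product $\mathcal M$ has $\|\mathcal M\|$ exponential and $|\Gamma|$ polynomial in the input. The automata are deterministic, so strategies transfer between the phase MDP and $\mathcal M$, preserving finite memory. An envelope transfers to $\mathcal M$ by adding the automaton states to its nodes, and it transfers back unchanged.

Proposition 1 and Theorem 3 now give the upper bounds and the suprema in Theorem 1. The envelope from Theorem 3 has doubly exponential size. So $B$ is doubly exponential, and $N_0=2^B$ gives the first part of Theorem 2.

**Lower bounds.** The hardness proof of [17] uses equality guards, which no robust strategy can meet. A scaled version covers all three problems and completes Theorem 1.

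**Lemma 8.** *Problems (a), (b) and (c) are EXPTIME-hard for two clocks and $\mathbb P_{\ge1}(\Diamond\,\mathit{goal})$.*

For the precision bound, we force the strategy to split an interval repeatedly while it waits for a rare event. For $M\ge2$, the PTA $\mathcal P_M$ has a clock $w$ and three clocks with the roles $\mathit{lo}$, $\mathit{mid}$ and $\mathit{hi}$. The location records which clock has which role. All invariants are true.

An initial edge has guard $0<\mathit{lo}<1$ and resets $\mathit{hi}$. The PTA then runs in rounds of three edges.

| Edge | Guard | Reset |
|---|---|---|
| 1 | $\mathit{lo}>1\wedge\mathit{hi}<1$ | $\mathit{lo}$ |
| 2 | $\mathit{lo}>0\wedge\mathit{hi}<1$ | $\mathit{mid}$ |
| 3 | $\mathit{mid}>0\wedge\mathit{hi}<1$ | $\mathit{hi}$ |

After its reset, edge 3 tosses a fair coin. On heads, the roles $\mathit{mid}$ and $\mathit{hi}$ are exchanged. On tails, the roles $\mathit{lo}$ and $\mathit{mid}$ are exchanged and $w$ is also reset.

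Between rounds, an edge with guard $w>M+1\wedge\mathit{hi}<1$ leads to $\mathit{goal}$. The locations $\mathit{goal}$ and $\mathit{fail}$ have unguarded self-loops, and every other location has an unguarded edge to $\mathit{fail}$. The size of $\mathcal P_M$ is $O(\log M)$.

**Lemma 9.** *For $\mathcal P_M$, the formula $\mathbb P_{\ge1/2}(\Diamond\,\mathit{goal})$ is a positive instance of (a), (b) and (c). If a strategy satisfies it and all its positive delays are at least $\eta>0$, then $1/\eta\ge2^{2^{M-2}-2}$.*

An $N$-sampled strategy allows $\eta=1/N$. A $\delta$-robust strategy must propose delays of at least $\delta$, so with zero perturbations it allows $\eta=\delta$. Taking $M=2^n$ completes Theorem 2.

## 7 Conclusion

We have shown that sampled, finite-memory and robust satisfaction of multi-objective formulae are EXPTIME-complete for diagonal-free PTAs. This is the complexity of a single reachability threshold in dense time, although the precision needed can be triply exponential. One algorithm solves all three problems, by varying the envelope condition and the permitted actions.

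Our results do not cover prices, or an environment that chooses edges of its own. We also leave open the exact precision needed with two or three clocks, and whether envelopes can be found symbolically with zones.

## Appendix

### A.1 Proof of Lemma 1

The sign rules show that availability and traces are preserved. For an outcome $(X,l')$, resetting $Z$ instead of $X$ gives the same concrete successor. In that successor, each register $r$ has the time previously attached to $\mathrm{org}(r)$. So its abstraction is the successor defined in $\mathfrak F$. On both sides, the successors correspond bijectively to the possible observations $(l',Z)$, and their probabilities sum the same outcomes.

For the converse, the stated delay leads from time $t$ to $\lfloor t\rfloor+i+\phi$. This gives the required $i$ and $\preceq^+$, and the sign rules give availability. ∎

### A.2 Proof of Lemma 2

Fix a history and put $K=n(k+1)$. Every thread along the history has fewer than $K$ strict steps. Otherwise, consider the start of the thread and the positions just after its strict steps. Two of them have the same envelope node and the same register. Repeating the cycle between them gives a path of the envelope outside $\mathsf{Tame}$.

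Consider the pairs $(j,r)$, where $j$ is a step and $r\in R^+$. Identify $(j,r)$ with $(j,r')$ when $r$ and $r'$ are $\preceq_j^+$-equivalent. Identify $(j+1,r)$ with $(j,\mathrm{org}_j(r))$ for $r\in R$. Call the resulting classes *tokens*. A token is *alive* at $j$ if it contains some $(j,r)$. The steps at which a token is alive form an interval, and at most $k+2$ tokens are alive at any step.

Write $u\to u'$ if $(j,r)\in u$ and $(j,r')\in u'$ for some $r\prec_j^+r'$. A realization in $\mathbb Q$ is constant on tokens and increases along $\to$, so $\to$ is acyclic. Assign to each token the number of tokens in a longest chain ending at it. This is a realization. It therefore suffices to prove the following claim, and to apply it with $m=k+2$.

*Claim.* If at most $m$ tokens of a chain $u_1\to\dots\to u_\ell$ are alive at any one step, then $\ell+1\le(K+2)^m$.

We use induction on $m$. The empty chain is trivial, and this covers $m=0$. Consecutive tokens of a chain are alive at a common step. So the steps covered by any segment of the chain form an interval.

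Let $[a,b]$ be the interval of the whole chain, with $u_p$ alive at $a$ and $u_q$ alive at $b$. Assume $p\le q$; otherwise reverse the chain and use descending threads. The segment $u_p,\dots,u_q$ covers $[a,b]$. For $j\in[a,b]$, let $g(j)$ be the largest index in $[p,q]$ of a token alive at $j$.

For $j<b$, the token $u_{g(j)}$ is also alive at $j+1$. This is clear if $g(j)=q$. Otherwise the interval of $u_{g(j)+1},\dots,u_q$ contains $b$ but not $j$, so it lies to the right of $j$. The token $u_{g(j)}$ is alive somewhere in that interval, and hence at $j+1$.

It follows that $g$ is non-decreasing. Also $u_{g(j)}$ contains a pair $(j+1,r_{j+1})$ with $r_{j+1}\in R$, because only such pairs connect steps $j$ and $j+1$. For $a<j<b$ we have
$$(j,r_j)\in u_{g(j-1)}\quad\text{and}\quad(j,\mathrm{org}_j(r_{j+1}))\in u_{g(j)}.$$
Comparing values in the rational realization shows that $r_{a+1},\dots,r_b$ is an ascending thread, whose step $j$ is strict whenever $g(j)>g(j-1)$. Allowing one more increase at $b$, the function $g$ takes at most $K+1$ values.

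Delete these tokens. At every step of $[a,b]$ one of them is alive. So the chain splits into at most $K+2$ possibly empty chains, each with at most $m-1$ tokens alive at a time. If their lengths are $\ell_i$, then $\ell+1=\sum_i(\ell_i+1)\le(K+2)^m$. ∎

### A.3 Proof of Lemma 3

The sampled strategy simulates $\tau$ and keeps integers $\mu(r)$ with $\mathrm{ph}(r)=\mu(r)/N$. Initially they all equal $\lfloor N/2\rfloor$. Add permanent elements $\bot$ and $\top$ below and above $R^+$, with $\mu(\bot)=0$ and $\mu(\top)=N$.

Suppose that $\tau$ chooses $(i,\preceq^+,p)$. If $\mathsf{new}$ is equivalent to a register, it receives that register's value. Otherwise let $r$ and $r'$ be its nearest lower and upper neighbours in $R\cup\{\bot,\top\}$, and put
$$\mu(\mathsf{new})=\lfloor(\mu(r)+\mu(r'))/2\rfloor .$$
The strategy takes $p$ after the delay $i+(\mu(\mathsf{new})-\mu(\mathsf{now}))/N$. The next observation tells it the abstract successor and how to update $\mu$.

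By Lemma 1, it suffices to show that $\mu$ always induces $\preceq^+$, with values on $R^+$ strictly between $0$ and $N$. Fix a finite path of $\tau$ and a realization $\rho$ in $\{1,\dots,B\}$. Put $\rho(\bot)=0$ and $\rho(\top)=B+1$. Equivalent elements receive equal values of $\mu$. We show by induction along the path that
$$\rho(q)<\rho(q')\quad\Longrightarrow\quad\mu(q')-\mu(q)\ge2^{\rho(q')-\rho(q)-1}.$$

This holds initially because $N\ge2^B$, and copying values preserves it. Suppose that $\mathsf{new}$ is inserted between $r$ and $r'$. For $q\preceq r$ we have $\rho(q)<\rho(\mathsf{new})<\rho(r')$, so
$$\mu(\mathsf{new})-\mu(q)\ge\left\lfloor\frac{\mu(r')-\mu(q)}2\right\rfloor\ge2^{\rho(r')-\rho(q)-2}\ge2^{\rho(\mathsf{new})-\rho(q)-1}.$$
For $q'\succeq r'$, similarly,
$$\mu(q')-\mu(\mathsf{new})\ge\frac{\mu(q')-\mu(r)}2\ge2^{\rho(q')-\rho(\mathsf{new})-1}.$$

The rule itself never refers to $\rho$. It needs only the memory of $\tau$, the last abstract action, $\mu$ and the observation. So it is a controller when $\tau$ is finite-memory. ∎

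### A.4 Proof of Proposition 1

*Part 1, sampled strategies.* Take $\theta=0$ and abstract an $N$-sampled strategy. Map each history to its abstract state together with the phases of the registers. There are finitely many such nodes.

On each edge of the graph, $r$ compares with $\mathrm{org}(r')$ as the phase of $r$ in the source node compares with the phase of $r'$ in the target node. So along a thread of any path of the graph, the phases are monotone and change at each strict step. There are fewer than $N$ strict steps, and we have a $\mathsf{Tame}$-envelope.

*Part 1, controllers.* A controller uses finitely many positive delays $d_1,\dots,d_h$. Every clock value, before or after a delay, has the form $\sum_i n_id_i$ with $n_i\in\mathbb N$. Fix a rational $\eta>0$ below all the $d_i$.

We seek $d_i'>\eta$ such that $\sum n_id_i'-c'$ and $\sum n_id_i-c'$ have the same sign for all $(n_i)$ and all $c'\in\{0,\dots,c\}$. This is automatic when $\sum n_i>c/\eta$. What remains is a finite rational system of equations and strict inequalities. It has a real solution, and hence a rational one. Substituting this solution changes no availability, observation or trace. So we may assume that the controller is sampled.

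Add the controller's memory state to the nodes above. The node now determines which choices are possible, their abstractions, and the node reached for each outcome. By induction, every path of the graph from the initial node comes from a run of the controller. It therefore lies in $\mathsf{Sure}$ as well as in $\mathsf{Tame}$.

*Part 1, robust strategies.* Given $\delta$, choose $N\ge k+2$ with $2\delta N\ge k+2$. The interval of possible firing times for any proposal contains $k+2$ consecutive multiples of $1/N$. Their fractional parts are distinct, so one of them differs from the phases of all $k+1$ registers. Let the perturber choose that time. The resulting strategy satisfies $\varphi$, is $N$-sampled, and has only generic abstract actions. The first case now applies.

*Part 2.* Lemmas 2 and 3 give the $N$-sampled strategy $\sigma$ and the claim about controllers. Suppose that all actions of $\tau$ are generic. Then every delay of $\sigma$, and every clock value at a firing time before resets, is a non-integer multiple of $1/N$.

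Let $\delta=1/(3N)$. The robust strategy simulates $\sigma$. If $\sigma$ chooses the delay $d_j$, it proposes $d_j-u_{j-1}$, where $u_{j-1}$ is the previous perturbation and $u_{-1}=0$. Step $j$ then occurs at its nominal time plus $u_j$, so errors do not accumulate.

Each actual delay, and each clock value at a firing time, differs from its nominal value by at most $2\delta<1/N$. It therefore lies in the same open interval between consecutive integers. So the perturbed action is available and has the same observations with the same probabilities. The traces and their measure are those of $\sigma$, whatever the perturber does. Every actual delay is at least $1/(3N)$, so time diverges. ∎

### A.5 Proof of Lemma 4

For an end component $C$, let $p_C$ be the probability that the recurring states and actions are exactly those of $C$. Consider only those $C$ with $p_C>0$. They use only actions of $A$, and $\sum_Cp_C=1$ by (F1).

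Let $y^t_a$ be the expected number of uses of $a$ in the first $t$ steps. Let $w^t_{s,C}$ be the probability that the state after $t$ steps is $s$ and the recurring component is $C$. Counting the visits to $s$ in two ways gives
$$\sum_{a\in A\cap\mathit{Act}(s)}y^t_a+\sum_Cw^t_{s,C}=[s=\bar s]+\sum_{a\in A}y^t_a\Delta(a)(s).\tag{2}$$

Choose $t_0$ such that $y^{t_0}$ is positive on $\mathrm{Used}(\sigma)$. The vectors $w$ that satisfy (2) with some $y\ge y^{t_0}$ form a projection of a polyhedron, which is closed. This set contains $w^t$ for all $t\ge t_0$. So it contains a limit point $w$ of this bounded sequence, with an associated $y$. We have $\sum_sw_{s,C}=p_C$. For $s\notin C$ we have $w_{s,C}=0$, because paths with recurring component $C$ eventually avoid $s$.

For $s,s'\in C$, choosing uniformly among the actions of $C$ leads from $s$ to $s'$ in finite expected time. Adding a suitable multiple of the expected action counts to $y$ lets us move mass from $w_{s,C}$ to $w_{s',C}$ while preserving (2).

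Let $D$ be the set of colours of $C$. By conformity, some $s'\in C$ has $(s',D)\in J$. Spread the mass $p_C$ evenly over all such $s'$, and assign it to the exits $(s',D)$. Doing this for every $C$ gives the required flow. ∎

### A.6 Proof of Lemma 5

Let $f$ be a $W$-envelope of $\sigma$. The *limit* of a run is the set $C$ of edges of the graph of $f$ that it traverses infinitely often. This set is strongly connected. Write $\mathrm{col}(C)$ for the colours of its states.

Call $C$ *closed* if, whenever it has an $a$-edge from a node $u$, it has an $a$-edge from $u$ to a node with state $s'$ for every successor $s'$ of $a$. Each use of $a$ produces $s'$ with the same positive conditional probability, and the graph is finite. So the limit is almost surely closed.

A history $h$ is *ripe* for a closed set $C$ if:

- $f(h)$ is a node of $C$ whose state has priority $\mathrm{top}(\mathrm{col}(C))$;
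- with positive probability, the run extends $h$ using only edges of $C$ and has limit $C$.

In that case this priority is even, because the paths of $\sigma$ are in $V$. So the last state of $h$ and $\mathrm{col}(C)$ form an exit in $\mathrm{Ex}(\sigma)$. Moreover, for every node $u$ of $C$, some proper extension of $h$ along $C$ is mapped to $u$.

A run with limit $C$ has arbitrarily long prefixes that end in any given state of $C$ and after which only edges of $C$ are used. There are only countably many pairs $(h,C)$. Hence every history has a ripe extension, and every exit in $\mathrm{Ex}(\sigma)$ arises from a ripe history.

Eve keeps a *virtual history* $h$ of $\sigma$. From $(s,*)$ she starts with any history ending in $s$. From an exit she starts with a corresponding ripe history. She then plays as follows.

- In mode $*$, suppose that $h$ is not ripe. She takes the first step of a shortest ripe extension, plays its action and suggests its next state. She appends that step to $h$, with the state chosen by Adam.
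- If $h$ is ripe for $C$, she enters mode $\mathrm{col}(C)$ and freezes $h$. Starting at $f(h)$, she walks in $C$, aiming at its nodes in cyclic order along shortest non-empty routes. She suggests the next state on the route. If Adam deviates, closedness gives an edge of $C$ that matches his choice.
- If Adam aborts when the walk is at node $u$, she replaces $h$ by a proper extension along $C$ that is mapped to $u$.

These moves are legal by closedness and the assumptions on $A$ and $J$. Once deviations and aborts stop, Eve reaches some $C$ and visits all its nodes forever. This gives (G3).

If the play eventually stays in one attempt, a suffix of its path follows the graph of $f$. All nodes of that graph are reachable and $W$ depends only on the profile. So the path is in $W$.

Otherwise infinitely many rounds start in mode $*$, and the virtual histories converge to a run of $\sigma$, whose path is in $V$. The real and virtual paths differ only on the segments corresponding to aborted attempts. Each such pair of segments starts in the same state, and that state has the largest priority in both. So the two paths have the same largest recurring priority, and the real path is in $V\subseteq W$. This proves (G1) and (G2). ∎

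### A.7 Proof of Lemma 6

Fix a winning strategy for Eve from (F3). A *configuration* is a position together with a memory state that is reachable under this strategy from the given position. In $\mathcal M$ we play Eve's actions and treat the random successors as Adam's choices. It remains to decide when to abort.

Without aborts we obtain a finite Markov chain on the configurations. From any configuration, the play that always follows Eve's suggestions is a path of this chain, and it satisfies (G3). So every bottom strongly connected component has a fixed mode $D$, has exactly the colours $D$, and contains a position of $J$. Call a visit to a position of $J$ a *hit*. If $V=W$, we never abort, and all paths are in $V$ by (G1).

In general, call a maximal sequence of configurations with mode other than $*$ an *attempt*. For each $i\ge1$, choose $K_i$ such that, from any configuration of the chain, the probability of no hit in the next $K_i$ rounds is at most $\varepsilon2^{-i}$. We abort when we have waited $K_i$ rounds in vain for the $i$-th hit of the current attempt.

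Each attempt is aborted with conditional probability at most $\varepsilon$, and from mode $*$ a new attempt starts almost surely. So almost surely some attempt is never aborted. That attempt follows the chain, so almost surely its profile equals its mode and hits recur. This proves conformity and the bound $1-\varepsilon$.

Now consider any path of the strategy, including those of probability zero. If infinitely many rounds start in mode $*$, it is in $V$ by (G2). Otherwise it has a last attempt, in some mode $D$, that meets all its deadlines. Hits then recur, and their even priority $\mathrm{top}(D)$ is the largest that can recur. So the path is again in $V$.

In both cases, map each history to its configuration, forgetting the deadlines. Every path of the resulting graph from its initial node is a play consistent with Eve's strategy. By (G1), this map is a $W$-envelope, and it has the stated size. ∎

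### A.8 Proof of Lemma 7

*Approximating a flow.* Let $z=(y,e)$ be an $(A,J)$-flow, let $|y|=\sum_ay_a$, and let $o_s$ be the common value of the two sides of (1). Consider the process that, at $s$, plays $a$ with probability $y_a/o_s$ and stops at exit $(s,D)$ with probability $e_{s,D}/o_s$. It reaches only states with $o_s>0$.

Its expected visit counts are the least non-negative solution of its balance equations. By (1), $o$ solves these equations, so the counts are at most $o$. The process therefore plays at most $|y|$ actions in expectation and stops almost surely. Its stopping probabilities are at most $e$. Both vectors sum to 1, so they are equal.

Fix $0<\varepsilon\le1/2$ and an integer $T\ge1$, and define a strategy that follows this process. On stopping at $(s,D)$, it switches to the strategy of Lemma 6 for that position. If it plays $T$ actions without stopping, it switches to the strategy of Lemma 6 for $(s,*)$, where $s$ is the current state. These positions are winning by hypothesis.

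The resulting strategy conforms to $(A,J)$ and all its paths are in $V$. For an envelope, record the state and step count before the switch, and use disjoint copies of the envelopes of Lemma 6 afterwards. Every infinite path of this graph eventually stays in one copy, so it is in $W$. By Markov's inequality, each coordinate of the strategy's law is within $\varepsilon+|y|/T$ of $\mathrm{law}(z)$.

*Obtaining the exact law.* Let $U$ be the solution space of the homogeneous version of (1), and put $q^*=\mathrm{law}(z^*)$. Choose rational $u_1,\dots,u_r\in U$ such that the vectors $b_i=\mathrm{law}(u_i)$ form a basis of $\mathrm{law}(U)$. Since $z^*$ is positive, we can scale them so that all the $z^*\pm u_i$ are flows.

By Lemma 4, every conforming strategy has its law in $q^*+\mathrm{law}(U)$. If $r=0$, any approximation of $z^*$ therefore has law exactly $q^*$.

Otherwise approximate the $2r$ flows $z^*\pm u_i$. The resulting laws have the form $q^*\pm b_i+\eta_i^\pm$ with $\eta_i^\pm\in\mathrm{law}(U)$. Choose $\varepsilon$ and $T$ so that each $\eta_i^\pm$ has $\ell_1$-norm less than 1 in the basis $(b_i)$.

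Then $q^*$ is a convex combination of these laws. If it were not, some linear form $F$ on $\mathrm{law}(U)$, normalized by $\max_i|F(b_i)|=1$, would be positive on all the $\pm b_i+\eta_i^\pm$. But $F(\pm b_i)=-1$ for some index and sign, while $|F(\eta_i^\pm)|<1$.

We now choose one of the $2r$ strategies at the start, with the weights of this combination. The mixture has law $q^*$ and all its paths are in $V$. The disjoint union of the envelopes, with a common initial node, is an envelope for it.

*Size.* By Gaussian elimination, the $u_i$ and $b_i$ can be chosen of size polynomial in $\|\mathcal M\|+\mathrm{size}(z^*)$. By Cramer's rule, $1/\varepsilon$ and $T$ can then be exponential in such a polynomial. This bounds the envelope.

If $V=W$, the component strategies are finite-memory with rational probabilities. Their laws are then rational, so the weights can be chosen rational too. ∎

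### A.9 Proof of Lemma 8

A *countdown game* has finitely many nodes, transitions $(u,m,u')$ with positive integer weights $m$, an initial node, and a target $C\ge1$. Numbers are in binary. At node $u$, player 1 chooses the weight of some outgoing transition so that the total weight stays at most $C$. Player 2 then chooses a transition from $u$ with that weight. Player 1 wins if the total reaches $C$, and loses if she is stuck earlier. Deciding the winner is EXPTIME-complete [17].

Put $\Lambda=C+1$. The PTA has clocks $x,y$ and true invariants. Its locations are the nodes, together with $\mathit{goal}$ and $\mathit{fail}$, which have unguarded self-loops. Each node $u$ has:

- for each outgoing weight $m$, an edge with guard $\Lambda m<x<\Lambda m+1$ that resets $x$ and chooses uniformly among the corresponding successors;
- an edge to $\mathit{goal}$ with guard $x<1\wedge\Lambda C<y<\Lambda C+\Lambda$;
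- an unguarded edge to $\mathit{fail}$.

Moves of total weight $\Sigma$ number at most $\Sigma$. After them and a further delay below 1, we have $\Lambda\Sigma\le y<\Lambda\Sigma+\Sigma+1$. So the goal edge can be taken only if $\Sigma=C$.

Suppose that some strategy reaches $\mathit{goal}$ almost surely. Then none of its histories enters $\mathit{fail}$ or exceeds total weight $C$. While the total is below $C$, each action it may choose is therefore a legal move of player 1. Following these moves wins the game. This also covers robust strategies, by taking zero perturbations.

Conversely, a winning strategy of player 1 gives a controller that stores the total. It waits $\Lambda m+1/2$ before a move of weight $m$, waits $1/2$ before the goal edge, and waits 1 thereafter. It is 2-sampled. It is also $1/4$-robust, because at the goal edge the perturbed delays give $\Lambda C<y\le\Lambda C+\frac34(C+1)$. ∎

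### A.10 Proof of Lemma 9

Let $\alpha_j$ and $\beta_j$ be the last reset times of the clocks with roles $\mathit{lo}$ and $\mathit{hi}$ after round $j$. Initially $0=\alpha_0<\beta_0<1$. The guards allow round $j+1$ to fire at exactly those times with
$$\alpha_j+1<t_1<t_2<t_3<\beta_j+1 .$$
The next pair is $(t_1,t_2)$ on heads and $(t_2,t_3)$ on tails. By induction, $j\le\alpha_j<\beta_j<j+1$, and round $j\ge1$ takes place within $(j,j+1)$. Another round is always possible.

Suppose that $j$ rounds are complete and the last tails was in round $i$, with $i=0$ if there was none. While $\mathit{hi}<1$, we have $w<j+2-i$. So the goal edge requires $j-i\ge M$. Conversely, if $j-i\ge M+2$, its guard holds for an interval of time immediately after round $j$.

*Satisfiability.* Choose $T$ such that $T$ fair tosses contain $M+2$ consecutive heads with probability at least $1/2$. Play at most $T$ rounds with positive rational delays. Go to $\mathit{goal}$ after such a sequence of heads, and to $\mathit{fail}$ if none occurs. Use the delay 1 on all unguarded edges.

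This finite decision tree is a sampled controller. It has to meet only finitely many strict inequalities, so it is also $\delta$-robust for sufficiently small $\delta$.

*Precision.* Let $G_j=\beta_j-\alpha_j$ if round $j$ is completed, and $G_j=0$ otherwise. The times $t_1,t_2,t_3$ are chosen before the toss, and the two possible new gaps sum to less than the old one. Hence $\mathbb E[G_j]\le2^{-j}$.

For $j\ge1$, a non-zero $G_j$ is a positive delay of the strategy, so it is at least $\eta$. Round $m$ is therefore completed with probability at most $2^{-m}/\eta$. Reaching $\mathit{goal}$ without completing round $m$ requires $M$ consecutive heads among the first $m$ tosses. Thus
$$\frac12\le\frac{2^{-m}}{\eta}+m\,2^{-M}.$$
Taking $m=2^{M-2}$ gives $1/\eta\ge2^{m-2}$. ∎
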